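# A Short Analysis of Greedy Allocation in Heterogeneous Asynchronous Multi-player Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous multi-player bandits, each player is active with its own probability, and an arm pays only when exactly one of its players is active. Arroues-Paykin, Boursier and Perchet recently proved that allocating the players greedily, in any order, achieves at least $e^{-q}$ times the optimal payout, where $q$ is the largest activation probability. Their proof separates saturated from unsaturated instances and, in the latter, transforms the greedy allocation by moving fractions of players between arms. We prove the same theorem by one induction on the number of players, using only the inequality $1+t\le e^t$ and the derivative of $te^{-t}$. The $1/\sqrt e$ guarantee for the decreasing order follows. We also shorten their NP-hardness proof, replacing its expansion and error estimates by an exact identity.

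## 1. Introduction

Multi-player multi-armed bandits model radio devices that share channels and lose their packets when they collide; see Boursier and Perchet (2024) for a survey. In the asynchronous model (Bonnefoi et al., 2017; Dakdouk, 2022; Richard et al., 2024), a device transmits only at random times. It can then be worthwhile to put several devices on one channel, and the best assignment is not obvious even when all parameters are known.

Dakdouk (2022) showed that a greedy algorithm is optimal when all players have the same activation probability, and conjectured that the general problem is NP-hard. Arroues-Paykin, Boursier and Perchet (2026), hereafter ABP, proved the conjecture. Their main theorem is that greedy is an $e^{-q}$-approximation in every order, where $q$ is the largest activation probability.

To our knowledge, their Appendices B–E contain the only earlier proof of this theorem. It has two branches. If greedy saturates every arm, they compare it with an extremal allocation of identical players. Otherwise, they shrink players and create new ones on other arms until the masses match the capped masses of an optimal allocation. They check that this process terminates and never raises the payout, and then bound its outcome by a weighted arithmetic-geometric mean inequality.

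**Contributions.** Our main contribution is a shorter proof of the $e^{-q}$ guarantee (Section 4.2), which can be read directly after Sections 2 and 4.1. We show by induction that, after each step, greedy earns at least the value of a Poisson relaxation with the same total activation probability. This inequality is implicit in ABP; what is new is its proof. The induction treats all instances together, and needs neither the transfer process, nor the mean inequality, nor the extremal allocation.

We keep two elementary ideas from their proof: the one-line upper bound on the payout of an arm (their Appendix C), and the truncation of the last player of a saturated arm (their Appendix B). Both are proved below. Comparing greedy marginal gains with a separable concave objective is a classical theme in resource allocation (Fox, 1966; Devanur and Jain, 2012), but we use no result from that literature.

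We also cover the two other offline results of ABP. Section 3 gives a shorter reduction for NP-hardness, and Section 4.3 derives the guarantee for the decreasing order by their exchange argument. We do not revisit their results on regret and on the price of anarchy.

## 2. Preliminaries and notations

There are $N$ players and $K$ arms. Player $i$ is active with probability $p_i\in(0,1)$, independently of the others, and arm $k$ has mean $\theta_k>0$. Write $r_i=p_i/(1-p_i)$ and $t^+=\max\{t,0\}$. For a set $A$ of players, let

$$l(A)=\sum_{i\in A}r_i,\qquad z(A)=\prod_{i\in A}(1-p_i),\qquad f(A)=\sum_{i\in A}p_i\prod_{j\in A\setminus\{i\}}(1-p_j)=l(A)\,z(A).$$

Thus $z(A)$ is the probability that no player of $A$ is active, and $f(A)$ is the probability that exactly one is. We call $l(A)$ the *load* of $A$ and $\sum_{i\in A}p_i$ its *mass*. An arm is *saturated* when its load is at least $1$.

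An *allocation* is a tuple $S=(S_1,\dots,S_K)$ of disjoint sets of players, which need not cover all players. The *allocation problem* is to maximize the payout

$$\mu_\theta(S)=\sum_k\theta_kf(S_k).$$

We denote the maximum by $\mathrm{OPT}$.

Conditioning on the activity of a player $j\notin A$ gives

$$f(A\cup\{j\})=(1-p_j)f(A)+p_jz(A)=f(A)+p_j\,z(A)\bigl(1-l(A)\bigr).\tag{1}$$

Since $1-p_i=1/(1+r_i)\ge e^{-r_i}$, we also have

$$z(A)\ge e^{-l(A)}.\tag{2}$$

**Greedy algorithm.** Start with empty arms and process the players $1,\dots,N$ in turn. Given the current allocation $S$, compute

$$\lambda(S)=\max_k\ \theta_k\,z(S_k)\bigl(1-l(S_k)\bigr)^+ .$$

If $\lambda(S)>0$, put the next player on any arm attaining this maximum. Otherwise leave the player unassigned.

Let $G^n$ be the allocation after $n$ steps. Only unsaturated arms receive players, and by (1), whether or not player $n$ is assigned,

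$$\mu_\theta(G^n)=\mu_\theta(G^{n-1})+p_n\,\lambda(G^{n-1}).\tag{3}$$

The numbering of the players is arbitrary. When $p_1\ge\dots\ge p_N$, the algorithm is called DORG (Dakdouk, 2022).

## 3. NP-hardness of the allocation problem

An instance of *3-partition* consists of positive integers $B,a_1,\dots,a_{3m}$ with $B/4<a_i<B/2$ and $\sum_ia_i=mB$. The question is whether the indices can be split into $m$ sets, necessarily triples, on each of which the $a_i$ sum to $B$. This problem is NP-complete even when the integers are written in unary (Garey and Johnson, 1979, problem SP15).

**Theorem 1 (ABP).** *3-partition reduces in polynomial time to deciding whether $\mathrm{OPT}\ge\tau$, given an instance of the allocation problem and a rational $\tau$.*

*Proof.* The binary version of 3-partition is in NP and so reduces to the unary version. We start from the latter. Take $m$ arms of mean $1$ and $3m$ players, with

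$$\rho=1+\frac1{3B},\qquad p_i=\frac{2-\rho^{a_i}}3,\qquad 9\tau=8m-3\sum_ip_i-m\rho^B.$$

These rationals are computable in time polynomial in $m$ and $B$.

As $1<\rho^{a_i}<e^{1/6}<5/4$, we have $1/4<p_i<1/3$, that is, $1/3<r_i<1/2$. A set of at most two players therefore has load below $1$, and any larger set has load above $1$. By (1), an optimal allocation has no arm with four or more players, since removing one would increase the payout. It then has no arm with two or fewer, since some player would be unassigned and adding that player would increase the payout. So every optimal allocation is a partition into triples.

For a triple $A$, expanding both sides verifies

$$9f(A)=8-3\sum_{i\in A}p_i-\prod_{i\in A}(2-3p_i).$$

Hence every partition $S$ into triples, with $\beta_k=\sum_{i\in S_k}a_i$, satisfies

$$9\bigl(\mu_\theta(S)-\tau\bigr)=m\rho^B-\sum_k\rho^{\beta_k}.$$

Since $\sum_k\beta_k=mB$, the arithmetic-geometric mean inequality shows that the right side is at most $0$, with equality exactly when every $\beta_k$ equals $B$. Thus $\mathrm{OPT}\ge\tau$ if and only if a 3-partition exists. ∎

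The choice of 3-partition is due to ABP. Minimizing a sum of products of triples is a classical hard problem (Burkard et al., 1996), and forcing balance through the mean inequality is a standard device (see, e.g., Alcock et al., 2020). The reduction of ABP uses polynomially bounded numerators and denominators, so it also gives strong NP-hardness. That is not part of their statement, and our reduction does not give it.

## 4. Approximation guarantees for the allocation problem

### 4.1 A Poisson relaxation

A Poisson variable of mean $t$ equals $1$ with probability $te^{-t}$. This function peaks at $t=1$, and we keep it constant from there on:

$$h(t)=\begin{cases}te^{-t}&\text{if }0\le t\le1,\\ 1/e&\text{if }t\ge1,\end{cases}\qquad\qquad H(x)=\sum_k\theta_k\,h(x_k)\quad\text{for }x\in\mathbb R_+^K.$$

The function $h$, which ABP use to study the price of anarchy, satisfies $h(t)\ge te^{-t}$. Its derivative $h'(t)=e^{-t}(1-t)^+$ is nonnegative and nonincreasing.

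### 4.2 Approximation bound of greedy

**Theorem 2 (ABP).** *Let $q=\max_ip_i$. For every order of the players and every way of breaking ties,*

$$\mu_\theta(G^N)\ge e^{-q}\,\mathrm{OPT}.$$

*In particular, greedy is a $1/e$-approximation.*

The proof starts from one observation. At the current loads, greedy has at least the value of $H$, and its gain per unit of mass is at least every slope of $H$.

**Lemma 3.** *Let $S$ be one of the allocations $G^0,\dots,G^N$, and let $l_k=l(S_k)$. Then, for every arm $k$:*

*(a) $h(l_k)\le f(S_k)$;*

*(b) $\theta_kh'(t)\le\lambda(S)$ for all $t\ge l_k$.*

*Proof.* (a) This is clear if $S_k$ is empty. Otherwise, let $j$ be the last player added to the arm, and let $R=S_k\setminus\{j\}$. The arm was unsaturated when $j$ arrived, so $a=l(R)<1$ and the function $u\mapsto(a+u)/(1+u)$ is increasing on $\mathbb R_+$. Put $b=\min\{r_j,1-a\}$, so that $a+b=\min\{l_k,1\}$. By (2) and $1+b\le e^b$,

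$$f(S_k)=z(R)\,\frac{a+r_j}{1+r_j}\ \ge\ z(R)\,\frac{a+b}{1+b}\ \ge\ (a+b)\,e^{-a-b}=h(l_k).$$

(b) Since $h'$ is nonincreasing, (2) gives

$$\theta_kh'(t)\le\theta_ke^{-l_k}(1-l_k)^+\le\theta_kz(S_k)(1-l_k)^+\le\lambda(S).\qquad∎$$

**Lemma 4.** *Let $0\le n\le N$. If $x\in\mathbb R_+^K$ and $\sum_kx_k\le p_1+\dots+p_n$, then $H(x)\le\mu_\theta(G^n)$.*

*Proof.* We use induction on $n$. For $n=0$, both sides are zero. Let $n\ge1$, $S=G^{n-1}$ and $l_k=l(S_k)$.

Lower the coordinates $x_k$ that exceed $l_k$, never going below $l_k$, until a total of $p_n$ has been removed or no excess remains. Explicitly, set $y_k=x_k-s(x_k-l_k)^+$, where $s$ is the largest number in $[0,1]$ with $s\sum_k(x_k-l_k)^+\le p_n$. By Lemma 3(b), each unit removed costs at most $\lambda(S)$, so

$$H(x)\le H(y)+p_n\lambda(S).$$

If a total of $p_n$ was removed, then $\sum_ky_k\le p_1+\dots+p_{n-1}$, and $H(y)\le\mu_\theta(S)$ by induction. Otherwise $y_k\le l_k$ for all $k$, and $H(y)\le\mu_\theta(S)$ by Lemma 3(a), since $h$ is nondecreasing. In both cases, (3) gives

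$$H(x)\le\mu_\theta(S)+p_n\lambda(S)=\mu_\theta(G^n).\qquad∎$$

*Proof of Theorem 2.* Let $T$ be an optimal allocation, and let $x_k=\sum_{i\in T_k}p_i$. Since $1-p_j\le e^{-p_j}$,

$$f(T_k)\le\sum_{i\in T_k}p_i\,e^{p_i-x_k}\le e^q\,x_ke^{-x_k}\le e^q\,h(x_k).$$

The sets $T_k$ are disjoint, so $\sum_kx_k\le p_1+\dots+p_N$. Lemma 4 then yields

$$\mathrm{OPT}\le e^qH(x)\le e^q\mu_\theta(G^N).\qquad∎$$

The induction measures its budget in mass, but compares greedy with $H$ at the current loads. The masses of greedy on individual arms never appear, which is why they need not be rearranged to match those of $T$.

The constant $1/e$ is best possible, as the example of ABP shows even with its second arm deleted. On one arm of mean $1$, let $N-1$ players of probability $1/N$ precede one player of probability $1-1/N$. The first $N-1$ players bring the load to exactly $1$. Greedy therefore earns $(1-1/N)^{N-1}\to1/e$, while $\mathrm{OPT}\ge1-1/N$.

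### 4.3 Approximation bound for DORG

We now pass from Theorem 2 to the decreasing order, following the exchange argument of ABP (Appendix G).

**Theorem 5 (ABP).** *If the players with $p_i>1/2$ are processed first, in decreasing order, then greedy is a $1/\sqrt e$-approximation. This applies in particular to DORG.*

*Proof.* We use induction on $N$. With no players or no arms, both payouts are zero. If $q\le1/2$, Theorem 2 applies. So assume $p_1=q>1/2$.

Greedy puts player $1$ on an arm of largest mean, say arm $1$, and this saturates the arm. It then runs on the instance with that player and that arm deleted, whose optimum we call $\mathrm{OPT}'$. By induction, it earns at least $\theta_1q+\mathrm{OPT}'/\sqrt e$. It therefore suffices to find an optimal allocation with $T_1=\{1\}$, as this gives $\mathrm{OPT}\le\theta_1q+\mathrm{OPT}'$.

First, $f(A)\le q$ for every set $A$, by induction on $|A|$. Indeed, (1) and $z(A)\le1-f(A)$ give

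$$f(A\cup\{j\})\le f(A)+p_j-2p_jf(A).$$

The right side is affine in each of $f(A),p_j\in[0,q]$. It is therefore at most its largest value at a corner, which is $\max\{0,\,q,\,2q(1-q)\}=q$.

Now let $T$ be optimal. If player $1$ is unassigned or on arm $1$, replace $T_1$ by $\{1\}$; the payout does not decrease. If player $1$ is on an arm $k\ne1$, replace the pair $(T_1,T_k)$ by $(\{1\},T_1)$. The payout changes by

$$\theta_1\bigl(q-f(T_1)\bigr)+\theta_k\bigl(f(T_1)-f(T_k)\bigr)\ \ge\ (\theta_1-\theta_k)\bigl(q-f(T_1)\bigr)\ \ge\ 0.\qquad∎$$

## 5. Conclusion

The $e^{-q}$ guarantee follows from two inequalities: greedy earns at least the value of the Poisson relaxation, and no allocation earns more than $e^q$ times that value. The first holds without any loss and for every order of the players. ABP conjecture that DORG does better than $1/\sqrt e$, and we leave this open. Since Lemma 4 ignores the order, a natural next step is to strengthen it for players sorted by activation probability.

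## AI Disclosure

This paper, including its proofs, was written by a language model (Claude). The proofs have not been checked by a proof assistant.
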